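\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}

\title{Resolution limits for positive sources of nearly equal intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locating $n$ positive point sources requires a separation of order $s^{1/(2n-1)}/\Omega$, where $\Omega$ is the cutoff frequency and $s$ the noise-to-signal ratio. For sources known to be identical, $s^{1/n}/\Omega$ suffices. We ask how equal the intensities must be for this gain to appear. Assuming only that the brightest source is at most $1+\eta$ times as bright as the faintest, we determine the computational resolution limits and the worst-case location error. The bounds are uniform in $s$ and in small $\eta$, and they match up to constants depending only on $n$ and the dimension. Without a separation condition the error is of order
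\[
\frac1\Omega\max_{1\le p\le n}\big(s\,\eta^{2(n-p)/p}\big)^{\frac1{2n-p}},
\]
so each of the exponents $\frac1n,\frac1{n+1},\dots,\frac1{2n-1}$ governs its own range of noise levels. The accuracy of identical sources is retained exactly when $\eta\lesssim s^{(n-1)/(2n)}$. A fixed small $\eta>0$ improves the order of the computational resolution limit for location recovery if and only if $n\le4$. We also find the exponent for every exactly known vector of intensities.
\end{abstract}

\section{Introduction}

Super-resolution relies on prior information, and it is natural to ask which information changes the order of the attainable resolution. We study this question for information on the intensities. Let $n\ge2$ and $k\ge 1$, and consider an $n$-sparse positive measure
\[
\mu=\sum_{j=1}^na_j\delta_{y_j},\qquad a_j>0,\qquad y_j\in B:=\Big\{y\in\mathbb R^k:\|y\|<\frac{(n-1)\pi}{2\Omega}\Big\}.
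\]
Write $m_{\min}=\min_ja_j$ and $d_{\min}=\min_{i\ne j}\|y_i-y_j\|>0$. A measurement of $\mu$ is a function
\begin{equation}\label{model}
\mathbf Y(\omega)=\F[\mu](\omega)+\mathbf W(\omega)=\sum_{j=1}^na_je^{\ii y_j\cdot\omega}+\mathbf W(\omega),\qquad\|\omega\|\le\Omega,
\end{equation}
with $\|\mathbf W\|_\infty<\sigma$, the supremum being taken over $\|\omega\|\le\Omega$. Throughout,
\[
s:=\sigma/m_{\min}\in(0,1].
\]

Liu, He and Ammari \cite{LHA} proved that the resolution limits for counting and for locating the sources have orders $s^{1/(2n-2)}/\Omega$ and $s^{1/(2n-1)}/\Omega$. These are also the orders for complex amplitudes, so positivity alone gains nothing in order. However, the intensities in their example for location recovery are binomial coefficients, and the largest is $\binom{2n-1}{n}$ times the smallest. If the sources are copies of one emitter, such measures can be excluded in advance, although the copies will not be exactly equally bright. This leads to our question.
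\begin{quote}
\emph{What are the resolution limits if it is known that $\max_ja_j\le(1+\eta)\min_ja_j$?}
\end{quote}

\subsection{Literature review}

\textbf{Fundamental limits.} The quantitative theory of sparse super-resolution goes back to Donoho \cite{Don}. Batenkov, Goldman and Yomdin \cite{BGY} found the minimax errors for clusters of off-grid sources, and Liu and Ammari \cite{LApos} showed that these persist for positive sources. Computational resolution limits were introduced by Liu and Zhang \cite{LZ1,LZ2} and sharpened in \cite{LA,LHA}. For two sources, He, Liu and Wang \cite{HLW} recently studied the influence of the relative phase and of the amplitude ratio. They found that the ratio does not affect the order for positive sources. In their setting the ratio describes the true source and is not imposed on the reconstruction.

\medskip\noindent
\textbf{Constraints on the intensities.} The exponent $2n-1$ also governs the estimation of mixtures with $n$ unknown weights \cite{HK,WY}. The work closest to ours is by Hundrieser, Manole, Litskevich and Munk \cite{HMLM}. For exactly equal weights, in a statistical deconvolution model, they obtain the exponent $n$ together with local rates for clustered sources. The exponent at $\eta=0$ below is therefore known. Known but unequal weights are considered by Manole and Ho \cite{MH} for two components, and by Yu and Liu \cite{YL}, who give moment-matching examples for generic prescribed masses. We know of no result that describes the passage from equal to unconstrained intensities.

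\medskip\noindent
\textbf{Borrowed tools.} We reduce to one dimension by projection as in \cite{LZ2}, and remove sources with annihilating polynomials as in \cite{LA}. Testing against a polynomial that follows the sign of a difference of distribution functions is a classical device, used for instance in \cite{WY}. Newton's identities are the standard tool for equal weights, as in \cite{HMLM}.

\subsection{Main contribution}

Our answer is expressed through the numbers
\begin{equation}\label{ell}
\ell_p=\big(s\,\eta^{2(n-p)/p}\big)^{\frac1{2n-p}}\quad(1\le p<n),\qquad\ell_n=s^{1/n},
\end{equation}
and
\begin{equation}\label{ellstar}
\ell_*=\big(s\,\eta^{2n-2+\frac6{n-4}}\big)^{\frac1{2n-1}}\quad(n\ge5),\qquad\ell_*=0\quad(n\le4).
\end{equation}
For all $s$ and all small $\eta$, we prove that the worst-case location error has order $\max(\ell_1,\dots,\ell_n)/\Omega$, and we find its dependence on the separation. We prove that the computational resolution limit for location recovery has order $\max(\ell_*,\ell_2,\dots,\ell_n)/\Omega$. The limit for number detection keeps its order, even when $\eta=0$.

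The terms $\ell_p$ have a simple origin. A group of $p$ identical sources of width $\eps$ can be rearranged so that the first moment to change is the $p$-th, by about $\eps^p$. Each of the other $n-p$ sources, placed at distance $R$, can cancel two further moments by adjusting its position and its intensity. The intensity has to change by about $(\eps/R)^p$, which forces $R\gtrsim\eps\eta^{-1/p}$. With $\Omega=1$, the remaining discrepancy in the data is $\eps^pR^{2(n-p)}$. At the smallest allowed $R$, this equals $s$ when $\eps=\ell_p$. The main step is to show that no arrangement, on any number of scales, produces a larger error. This is done by the choice of scale in Lemma \ref{key}.

Finally, we determine the exponent when the intensities are known exactly but need not be equal. It is read off from the interlacing of their partial sums.

\subsection{Organization of the paper}

Section \ref{sec:main} states the results for bounded dynamic range, and Section \ref{sec:known} treats known intensities. Section \ref{sec:phase} describes the phase transitions, and Section \ref{sec:concl} concludes. The proofs are in Sections \ref{sec:proofs} and \ref{sec:proofknown}, with two auxiliary lemmas in Appendix \ref{app}. Unless stated otherwise, constants depend only on $n$ and $k$, including those implied by $\lesssim$, $\asymp$ and $O(\cdot)$.

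\section{Resolution limits for sources of bounded dynamic range}\label{sec:main}

For $\eta\ge0$, let $\M(\eta)$ be the set of finitely supported positive measures in $B$ whose largest intensity is at most $1+\eta$ times the smallest. The overall brightness is not prescribed.

\begin{defi}
A measure $\hat\mu$ is \emph{$(\sigma,\eta)$-admissible} for $\mathbf Y$ if $\hat\mu\in\M(\eta)$ and $\|\F[\hat\mu]-\mathbf Y\|_\infty<\sigma$.
\end{defi}

The location error of an $n$-sparse measure $\hat\mu=\sum_j\hat a_j\delta_{\hat y_j}$ is
\[
\dist(\mu,\hat\mu)=\min_\pi\max_j\|y_j-\hat y_{\pi(j)}\|,
\]
where $\pi$ runs over the permutations. Thus $\dist(\mu,\hat\mu)<d_{\min}/2$ means that each open ball of radius $d_{\min}/2$ around a source contains exactly one recovered point. The next definition adapts those of \cite{LHA} to the class $\M(\eta)$.

\begin{defi}\label{def:limits}
Fix $\sigma$ and $m_{\min}$. The limit $\mathcal D^\eta_{num}$ is the infimum of all $D\ge0$ with the following property: if $\mu\in\M(\eta)$ is $n$-sparse and $d_{\min}\ge D$, then no measurement of $\mu$ has a $(\sigma,\eta)$-admissible measure with fewer than $n$ points. The limit $\mathcal D^\eta_{supp}$ is defined in the same way, with the conclusion that every $n$-sparse $(\sigma,\eta)$-admissible measure $\hat\mu$ satisfies $\dist(\mu,\hat\mu)<d_{\min}/2$.
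\end{defi}

For arbitrary positive sources and positive admissible measures, \cite[Theorems 3.1 and 3.3]{LHA} show that the separations $Cs^{1/(2n-2)}/\Omega$ and $Cs^{1/(2n-1)}/\Omega$ suffice for these two conclusions. Hence, for every $\eta$,
\begin{equation}\label{old}
\Omega\,\mathcal D^\eta_{num}\lesssim s^{\frac1{2n-2}},\qquad\Omega\,\mathcal D^\eta_{supp}\lesssim s^{\frac1{2n-1}}.
\end{equation}
Gauss--Chebyshev quadrature shows that the first bound cannot be improved.

\begin{prop}\label{thm:num}
For every $\eta\ge0$ we have $\Omega\,\mathcal D^\eta_{num}\asymp s^{1/(2n-2)}$.
\end{prop}

Location recovery behaves differently. For $d\ge0$, let $\mathcal E^\eta(d)$ be the supremum of $\dist(\mu,\hat\mu)$ over all $n$-sparse $\mu\in\M(\eta)$ with least intensity $m_{\min}$ and $d_{\min}\ge d/\Omega$, and all $n$-sparse $\hat\mu$ that are $(\sigma,\eta)$-admissible for a measurement of $\mu$.

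\begin{thm}\label{thm:error}
There are constants $\eta_0,c_0\in(0,1)$ such that, for $0\le\eta\le\eta_0$, $0<s\le1$ and $0<d\le c_0$,
\[
\Omega\,\mathcal E^\eta(0)\asymp\max_{1\le p\le n}\ell_p,\qquad
\Omega\,\mathcal E^\eta(d)\asymp\min\Big\{\frac s{d^{2n-2}},\ \max_{1\le p\le n}\min\Big(\ell_p,\frac{\ell_p^p}{d^{p-1}}\Big)\Big\}.
\]
\end{thm}

The term $s/d^{2n-2}$ is the usual error without information on the intensities \cite{BGY,LHA}. The resolution limit itself is as follows.

\begin{thm}\label{thm:supp}
There is a constant $\eta_0\in(0,1)$ such that, for $0\le\eta\le\eta_0$ and $0<s\le1$,
\[
\Omega\,\mathcal D^\eta_{supp}\asymp\max(\ell_*,\ell_2,\dots,\ell_n).
\]
\end{thm}

In both theorems the lower bounds are attained by collinear sources of exactly equal intensities. The loss relative to $\eta=0$ is thus caused entirely by what the observer is unable to exclude.

For fixed $\eta\in(0,\eta_0]$ and $s\to0$, Theorem \ref{thm:supp} gives the order $s^{1/(2n-2)}$ if $n\le4$ and $s^{1/(2n-1)}$ if $n\ge5$. So from five sources on, the order found in \cite{LHA} is attained with a dynamic range arbitrarily close to one.

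\begin{remark}
The term $\ell_1$ is missing from Theorem \ref{thm:supp} because it describes a source that moves by only a fraction $\eta$ of the distance to its neighbours. Under Definition \ref{def:limits} this is a failure only if a much closer pair lies elsewhere. The term $\ell_*$ includes the cost of hiding that pair in the data, and the threshold $n=5$ arises there. Theorem \ref{thm:error} does not depend on this convention.
\end{remark}

\begin{remark}\label{rem:large}
The limit $\mathcal D^\eta_{supp}$ is nondecreasing in $\eta$. For $n\ge5$ and $\eta\ge\eta_0$, Theorem \ref{thm:supp} and \eqref{old} therefore give $\Omega\,\mathcal D^\eta_{supp}\asymp s^{1/(2n-1)}$. Hence for $n\ge5$ the limit is determined for all $\eta\geq 0$.
\end{remark}

\section{Does knowing the intensities enhance the resolution?}\label{sec:known}

The gain at $\eta=0$ could come from the intensities being equal or merely from their being known. To separate the two, fix $a=(a_1,\dots,a_n)$ with positive entries. Let $\mathcal E_a$ be the supremum of the Hausdorff distance between the supports of $n$-sparse measures $\mu=\sum a_j\delta_{y_j}$ and $\hat\mu=\sum a_j\delta_{\hat y_j}$ in $B$ that have a common measurement.

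\begin{defi}
An \emph{alternating chain} for $a$ is a sequence $0<u_1<\dots<u_S<\sum_ja_j$ such that $u_1,u_3,\dots$ are partial sums of one ordering of the entries of $a$, and $u_2,u_4,\dots$ are partial sums of a second ordering. The two orderings may coincide. Let $N(a)$ be one plus the largest length $S$ of an alternating chain.
\end{defi}

\begin{thm}\label{thm:known}
With constants depending only on $k$ and $a/m_{\min}$,
\[
\Omega\,\mathcal E_a\asymp s^{1/N(a)}.
\]
If the smallest entry of $a$ occurs $q$ times, then $2n-q\le N(a)\le2n-1$. Moreover, $N(a)=n$ if and only if all entries are equal.
\end{thm}

In particular, if one source is strictly fainter than all the others, exact knowledge of the intensities gives the same order as positivity alone. In the remaining cases the values matter. For example, $N(1,1,2)=4$, whereas $N(2,2,3)=5$ because of the chain $2<3<4<5$.

\section{Phase transitions in the location recovery}\label{sec:phase}

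Let $0<\eta\le\eta_0$. Writing $\ell_p=\eta^{1/p}(s/\eta)^{1/(2n-p)}$, we see that
\[
\ell_p\ge\ell_{p+1}\iff s\le\eta^{\alpha_p},\qquad\alpha_p=1+\frac{(2n-p)(2n-p-1)}{p(p+1)}.
\]
The $\alpha_p$ decrease strictly with $p$. As the noise decreases, $\ell_n,\ell_{n-1},\dots,\ell_1$ therefore dominate in turn, and none is skipped. For $n\ge5$ we also have $\ell_*\ge\ell_2$ if and only if $s\le\eta^{\alpha_1+12(n-1)/(n-4)}$. For four sources, for instance,
\[
\Omega\,\mathcal D^\eta_{supp}\asymp
\begin{cases}
s^{1/4},&\eta^{8/3}\le s\le1,\\
(s\eta^{2/3})^{1/5},&\eta^6\le s\le\eta^{8/3},\\
(s\eta^2)^{1/6},&s\le\eta^6.
\end{cases}
\]

Put $SNR=1/s$ and $SRF=\pi/(\Omega d_{\min})$. In the $(\log SRF,\log SNR)$ plane, the boundary of guaranteed recovery for general positive sources is a line of slope $2n-1$, up to a bounded error \cite{LHA}. For $\M(\eta)$ it becomes a convex broken line with slopes $n,n+1,\dots,2n-2$, followed by $2n-1$ when $n\ge5$.

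The first transition is at $\alpha_{n-1}=2n/(n-1)$. More precisely, $\ell_{n-1}/\ell_n$ is a positive power of $\eta/s^{(n-1)/(2n)}$. It follows that
\[
\Omega\,\mathcal E^\eta(0)\lesssim s^{1/n}\iff\eta\lesssim s^{\frac{n-1}{2n}},
\]
and the same holds for $\mathcal D^\eta_{supp}$ when $n\ge3$. Treating the variation of the intensities as extra noise would require $\eta\lesssim s$. The true tolerance is larger than $\sqrt s$.

\section{Conclusions and future works}\label{sec:concl}

A bound on the dynamic range does not change the order for counting sources, but it changes the order for locating them, through all the exponents between $1/n$ and $1/(2n-1)$. Two questions are left open. For $n\le4$ we have not found the value of $\eta$ at which the order $s^{1/(2n-1)}$ returns. We have also not tracked the dependence of the constants and of $\eta_0$ on $n$.

\section{Proofs of results in Section \ref{sec:main}}\label{sec:proofs}

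By rescaling we take $\Omega=m_{\min}=1$, so that $\sigma=s$. Call $\mu$ and $\hat\mu$ \emph{confusable} if $\|\F[\hat\mu-\mu]\|_\infty<2s$. A measure in $\M(\eta)$ is admissible for some measurement of $\mu$ exactly when it is confusable with $\mu$. One direction is the triangle inequality, and for the other take $\mathbf Y=\frac12\F[\mu+\hat\mu]$.

All our examples lie in $[-1,1]$, viewed as a segment of the first coordinate axis in $B$. We write $T_p$ for the Chebyshev polynomial of degree $p$.

\subsection{Reduction to moments on an interval}

\begin{lem}\label{reduce}
For every set $Z\subset B$ of at most $2n$ points there is a map $\psi:Z\to[-1,1]$ such that $|\psi(z)-\psi(z')|\asymp\|z-z'\|$ on $Z$, and
\[
\Big|\int\psi^m\,d\nu\Big|\le\|\F[\nu]\|_\infty,\qquad0\le m\le2n,
\]
for every signed measure $\nu$ on $Z$.
\end{lem}

\begin{proof}
For $z\ne0$, the proportion of unit vectors $u$ with $|u\cdot z|<c\|z\|$ is independent of $z$ and tends to zero with $c$. By a union bound, some $u$ satisfies $|u\cdot(z-z')|\gtrsim\|z-z'\|$ for all $z,z'\in Z$. Put $\psi(z)=\sin(u\cdot z/(2n))$. The argument of the sine lies in $(-\pi/4,\pi/4)$, which gives the first claim. The function $\psi^m$ is a combination of exponentials $e^{\ii\omega\cdot z}$ with $\|\omega\|\le1$, and the absolute values of its coefficients sum to one. This gives the second claim.
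\end{proof}

Let $\mu,\hat\mu\in\M(\eta)$ be $n$-sparse and confusable, with $\eta\le1/6$. Their total masses differ by less than $2s$. Multiply $\hat\mu$ by the constant that makes the masses equal. This changes $\F[\hat\mu]$ by less than $2s$ and puts all intensities in $[(1+\eta)^{-1},(1+\eta)^2]$. Now push both measures forward by $\psi$. Keeping the same letters, we obtain a \emph{reduced pair}: points $y_1<\dots<y_n$ and $\hat y_1<\dots<\hat y_n$ in $[-1,1]$, with intensities satisfying $|a_j-1|,|\hat a_j-1|\le3\eta$, such that
\begin{equation}\label{test}
\Big|\sum_j\big(\hat a_jf(\hat y_j)-a_jf(y_j)\big)\Big|\lesssim s
\end{equation}
for every monic $f$ of degree at most $2n$ with all roots in $[-1,1]$.

Put $\eps_j=|\hat y_j-y_j|$. The original location error is $\lesssim\max_j\eps_j$, and the minimum separation has changed by at most a constant factor.

\subsection{The main estimate}

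Call an index $l$ \emph{dominant} if $\eps_l>0$ and
\[
\eps_j\le\max\big(\eps_l,\tfrac14|y_j-y_l|\big)\qquad\text{for all }j.
\]

\begin{lem}\label{key}
Consider a reduced pair with $\eta$ below a sufficiently small constant, and let $l$ be dominant. Let $r_1\le\dots\le r_n$ be the numbers $\max(\eps_l,|y_j-y_l|)$ in increasing order, so that $r_1=\eps_l$. Put $E_q=r_1\cdots r_q$. Then there is $p\in\{1,\dots,n\}$ such that
\begin{enumerate}
\item[(a)] $E_p\,r_{p+1}^2\cdots r_n^2\lesssim s$;
\item[(b)] $E_p\lesssim\eta\,r_{p+1}^p$ if $p<n$;
\item[(c)] $E_p\lesssim\ell_p^p$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\eps=\eps_l$ and measure positions from $y_l$, so that $y_l=0$. The constants $\Lambda\ge4$ and $\gamma>0$ will be fixed in Step 4. The implied constants in Steps 2 and 3 do not depend on them.

\textbf{Step 1.} We choose the scale. Set
\[
\beta_q=\frac{\eta\,r_q^q}{E_q},\qquad\gamma_q=\gamma\Lambda^{-n(n-q)},
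\]
and assume $\eta\le\gamma_1$. Since $\beta_1=\eta$, there is a largest $p$ with $\beta_p\le\gamma_p$. With $r=r_p$ we have
\begin{equation}\label{smalleta}
\eta\le\gamma\,E_p/r^p.
\end{equation}
If $p<n$, then
\[
\beta_p\Big(\frac{r_{p+1}}r\Big)^p=\frac{\eta\,r_{p+1}^p}{E_p}=\beta_{p+1}>\gamma_{p+1}=\Lambda^n\gamma_p.
\]
This proves (b) and shows that $r_{p+1}>\Lambda r$.

Thus $J=\{j:|y_j|\le r\}$ consists of exactly $p$ consecutive indices. By dominance, $|\hat y_j|\le2r$ for $j\in J$, while $|y_j|>\Lambda r$ and $\eps_j\le|y_j|/4$ for $j\notin J$. Define the unweighted differences
\[
P_m=r^{-m}\sum_{j\in J}(\hat y_j^m-y_j^m),\qquad\Delta=\max_{1\le m\le p}|P_m|.
\]

\textbf{Step 2.} We show that
\begin{equation}\label{lowDelta}
\Delta\gtrsim E_p/r^p.
\end{equation}
Let $I_j$ be the closed interval with endpoints $y_j$ and $\hat y_j$. Let $\theta_j=1$ if $\hat y_j\ge y_j$, and $\theta_j=-1$ otherwise. Both sequences of points are increasing. Hence the left and right endpoints of $I_j$ increase with $j$, and $I_j$ lies entirely to the left of $I_{j+1}$ whenever $\theta_j\ne\theta_{j+1}$.

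Let $J'$ consist of the $j\in J$ with $j>l$ and $\theta_j\ne\theta_{j-1}$, together with the $j\in J$ with $j<l$ and $\theta_j\ne\theta_{j+1}$. Let $\xi_j$ be the left endpoint of $I_j$ in the first case and the right endpoint in the second. For a suitable choice of sign, the polynomial
\[
Q(x)=\pm\prod_{j\in J'}\frac{x-\xi_j}r
\]
satisfies $\theta_jQ\ge0$ on $I_j$ for all $j\in J$. It is a polynomial in $x/r$ of degree at most $p-1$ with bounded coefficients. Therefore, by Lemma \ref{lem:int},
\[
\Delta\gtrsim\frac1r\sum_{j\in J}\int_{y_j}^{\hat y_j}Q\ \ge\ \frac1r\int_{I_l}|Q|\ \gtrsim\ \frac\eps r\prod_{j\in J'}\frac{\max(\eps,|\xi_j|)}r.
\]
If $|y_j|>2\eps$, dominance gives $|\xi_j|\ge|y_j|/2$. So in all cases $\max(\eps,|\xi_j|)\ge\frac12\max(\eps,|y_j|)$. The factors $\max(\eps,|y_j|)/r$ for the other $j\in J\setminus\{l\}$ are at most one, and inserting them gives \eqref{lowDelta}.

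\textbf{Step 3.} We bound $\Delta$ from above. By Newton's identities, each power sum of $p$ numbers is a fixed polynomial in the first $p$ power sums. For $j\in J$ the numbers $y_j/r$ and $\hat y_j/r$ lie in $[-2,2]$. Hence $|P_m|\lesssim\Delta$ for all $1\le m\le2n$.

Let $h(x)=\prod_{j\notin J}(x-y_j)(x-\hat y_j)$. By Step 1,
\[
|h(0)|\asymp r_{p+1}^2\cdots r_n^2,\qquad\frac{h(x)}{h(0)}=1+\sum_{i=1}^{2(n-p)}h_i\Big(\frac xr\Big)^i,\qquad|h_i|\lesssim\frac1\Lambda.
\]
For $1\le m\le p$, the polynomial $f=x^mh$ is allowed in \eqref{test}, and
\[
\frac1{r^mh(0)}\sum_j\big(\hat a_jf(\hat y_j)-a_jf(y_j)\big)=P_m+\sum_ih_iP_{m+i}+O(\eta).
\]
Since $r\le2$, we obtain
\begin{equation}\label{upDelta}
\Delta\lesssim\frac s{r^p|h(0)|}+\frac\Delta\Lambda+\eta.
\end{equation}

\textbf{Step 4.} By \eqref{smalleta} and \eqref{lowDelta}, $\eta\lesssim\gamma\Delta$. Fix $\Lambda$ so large and $\gamma$ so small that the last two terms of \eqref{upDelta} are absorbed in the left side. Then \eqref{lowDelta} gives $E_p|h(0)|\lesssim s$, which is (a). For $p=n$ this is also (c). For $p<n$, (a) and (b) give $E_p(E_p/\eta)^{2(n-p)/p}\lesssim s$, which is equivalent to (c).
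\end{proof}

\subsection{Two constructions}

\begin{lem}\label{construct}
There is a constant $c_0\in(0,1)$ with the following property. Let $1\le p\le n$, $\eps>0$, $d\ge0$ and $0\le\eta\le1$, with $\eta>0$ if $p<n$. Put
\[
\rho=\max(\eps,d),\qquad E=\eps\rho^{p-1},\qquad R=\begin{cases}\max\big(\rho,(E/\eta)^{1/p}\big),&p<n,\\ \rho,&p=n.\end{cases}
\]
If $R\le c_0$, there are $n$-sparse measures $\mu=\sum_j\delta_{y_j}$ and $\hat\mu\in\M(\eta)$ such that
\[
d_{\min}\ge\rho,\qquad\dist(\mu,\hat\mu)\ge\eps,\qquad\|\F[\hat\mu-\mu]\|_\infty\lesssim ER^{2(n-p)}.
\]
If $p\ge2$ and $d=0$, they also satisfy $\dist(\mu,\hat\mu)\ge d_{\min}$.
\end{lem}

\begin{proof}
\textbf{Step 1.} We match $2n-p$ moments. For a real monic polynomial $w$ of degree $p$ close to $x^p$, let $[w]$ be the sum of the Dirac masses at its complex roots, with multiplicity. For entire $\phi$,
\begin{equation}\label{contour}
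\int\phi\,d[w]=\frac1{2\pi\ii}\oint_{|z|=1}\phi(z)\frac{w'(z)}{w(z)}\,dz.
\end{equation}
Let $z_j=j+1$ for $1\le j\le n-p$, let $v(x)=v_1x+\dots+v_{p-1}x^{p-1}$, and set
\[
\nu=\Big(b\,[w-\tau+v]+\sum_jb_j\delta_{\zeta_j}\Big)-\Big([w]+\sum_j\delta_{z_j}\Big).
\]
We regard $(w,\tau)$ as parameters and solve the equations $\int x^m\,d\nu=0$, $0\le m<2n-p$, for the $2n-p$ real unknowns $b,v_i,b_j,\zeta_j$. When $\tau=0$ there is the trivial solution $b=b_j=1$, $v=0$, $\zeta_j=z_j$.

At this solution, with $w=x^p$, formula \eqref{contour} shows that the derivatives of $\int\phi\,d\nu$ with respect to $b,v_i,b_j,\zeta_j$ are
\[
p\,\phi(0),\qquad-\frac{\phi^{(p-i)}(0)}{(p-i-1)!},\qquad\phi(z_j),\qquad\phi'(z_j).
\]
By Hermite interpolation these functionals are independent on the polynomials of degree less than $2n-p$. The implicit function theorem gives a smooth solution for $(w,\tau)$ near $(x^p,0)$. By uniqueness it is trivial when $\tau=0$, so it differs from the trivial solution by $O(|\tau|)$.

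By \eqref{contour} and Cauchy's estimate, it follows that $|\int\phi\,d\nu|\lesssim|\tau|\max_{|z|\le n+2}|\phi(z)|$. We apply this to $e^{\ii D\omega z}$ minus its Taylor polynomial of degree $2n-p-1$, and obtain
\begin{equation}\label{tail}
\Big|\int e^{\ii D\omega z}\,d\nu(z)\Big|\lesssim|\tau|D^{2n-p},\qquad|\omega|\le1,\quad0<D\le1.
\end{equation}

\textbf{Step 2.} We make the roots real. Fix $\chi\in[\frac12,1)$, depending only on $p$. The polynomial $T_p+\chi$ has $p$ simple roots in $(-1,1)$. If $p\ge2$, two of them tend to $\cos(\pi/p)$ as $\chi\to1$, and we choose $\chi$ so that they are within $1/(2p^2)$ of each other. For $0<t\le1$ and small $\lambda>0$, take
\[
w(x)=2^{1-p}\lambda^p\big(T_p(x/\lambda)+\chi\big),\qquad\tau=2^{1-p}\lambda^pt.
\]
Since $v_i=O(\tau)$, we have, uniformly for $x\in[-1,1]$,
\[
(w-\tau+v)(\lambda x)=2^{1-p}\lambda^p\big(T_p(x)+\chi-t(1+O(\lambda))\big).
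\]
For small $\lambda$ the factor $1+O(\lambda)$ lies in $(\frac12,\frac32)$. The right side then has the sign of $T_p$ at the $p+1$ points where $|T_p|=1$, so it has $p$ simple roots in $(-1,1)$. At these roots $T_p+\chi>t/2$. Since $|T_p'|\le p^2$ on $[-1,1]$, each root of $w-\tau+v$ is at distance at least $\lambda t/(2p^2)$ from every root of $w$, and also from every $z_j$.

\textbf{Step 3.} Choose $t=\eps/\rho$, $D=C_2R$ and $\lambda=C_1\rho/D$. Let $\hat\mu$ and $\mu$ be the two brackets in the definition of $\nu$, dilated by $D$.

First take $C_1$ so large that $d_{\min}\ge\rho$ and $D\lambda t/(2p^2)\ge\eps$. Then take $C_2$ large. This makes $\lambda\le C_1/C_2$ small. If $p<n$, it also makes $\tau\le(C_1/C_2)^p\eta$ so small that the intensities $1+O(\tau)$ of $\hat\mu$ are positive with ratios at most $1+\eta$. If $p=n$, these intensities are equal. Finally take $c_0$ so small that $D\le1/(n+1)$. All points then lie in $[-1,1]$.

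The bound \eqref{tail} is $\lesssim t\rho^pR^{2(n-p)}=ER^{2(n-p)}$. If $p\ge2$ and $d=0$, then $t=1$, and the choice of $\chi$ gives $d_{\min}\le D\lambda/(2p^2)\le\dist(\mu,\hat\mu)$.
\end{proof}

For distinct real points $y_1,\dots,y_n$, we write
\[
g_j=\min_{i\ne j}|y_i-y_j|,\qquad W_j=\prod_{i\ne j}(y_i-y_j)^2.
\]
The second construction is a divided difference, like the examples in \cite{LHA}. Here its nodes are chosen to keep the intensities nearly equal.

\begin{lem}\label{secular}
There is a constant $c_1>0$ with the following property. Let $\mu=\sum_j\delta_{y_j}$, $0<\eta\le1$ and $\tau=c_1\eta\min_jg_jW_j$. Then there is a positive measure $\hat\mu=\sum_j\hat a_j\delta_{\hat y_j}$ with $\max\hat a_j\le(1+\eta)\min\hat a_j$ such that
\[
\frac\tau{2W_j}\le\hat y_j-y_j\le\frac{g_j}4,\qquad\|\F[\hat\mu-\mu]\|_\infty\le\tau.
\]
\end{lem}

\begin{proof}
Take $c_1\le1/(8n)$. Let $w(x)=\prod_j(x-y_j)$ and
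\[
H(x)=1-\sum_i\frac\tau{W_i(x-y_i)}.
\]
On $(y_j,y_j+g_j/4]$, the terms with $i\ne j$ have total absolute value at most $2nc_1\le\frac14$. Moreover $2\tau/W_j\le2c_1\eta g_j\le g_j/4$. Hence $H$ is negative at $y_j+\tau/(2W_j)$ and positive at $y_j+2\tau/W_j$. Let $\hat y_j$ be a root between these points.

The monic polynomial $V=w^2H$ has the $2n$ simple roots $y_j,\hat y_j$, and $V'(y_j)=-\tau$. Put
\[
\hat a_j=\frac\tau{V'(\hat y_j)}=-\frac{V'(y_j)}{V'(\hat y_j)}=\prod_{i\ne j}\frac{(y_j-y_i)(y_j-\hat y_i)}{(\hat y_j-y_i)(\hat y_j-\hat y_i)}=1+O(c_1\eta).
\]
For small $c_1$ these numbers are positive and have the required ratios. Now $\int\phi\,d(\hat\mu-\mu)$ is $\tau$ times the divided difference of $\phi$ at the roots of $V$. By the Hermite--Genocchi formula its modulus is at most $\tau\sup|\phi^{(2n-1)}|/(2n-1)!$. Taking $\phi(x)=e^{\ii\omega x}$ finishes the proof.
\end{proof}

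\subsection{Proof of Proposition \ref{thm:num}}

The upper bound is in \eqref{old}. For the lower bound, let $\rho=\frac12s^{1/(2n-2)}$ and
\[
\mu=\sum_{T_n(x)=0}\delta_{\rho x},\qquad\hat\mu=\frac n{n-1}\sum_{T_{n-1}(x)=0}\delta_{\rho x}.
\]
Both measures lie in $\M(0)$. They are Gauss quadrature rules for the same multiple of the arcsine law on $[-\rho,\rho]$, so their moments agree up to order $2n-3$. Taylor's formula gives $\|\F[\hat\mu-\mu]\|_\infty\le2n\rho^{2n-2}/(2n-2)!<2s$, and $d_{\min}\asymp\rho$. \qed

\subsection{Proof of Theorem \ref{thm:error}}

Let $0\le d\le c_0$, and define $e_p\ge0$ by $e_p\max(e_p,d)^{p-1}=\ell_p^p$. Then $e_p=\ell_p$ if $d=0$, and $e_p=\min(\ell_p,\ell_p^p/d^{p-1})$ otherwise.

\textbf{Step 1.} For the upper bound, pass to a reduced pair and choose $l$ with $\eps=\eps_l$ maximal. We may assume $\eps>0$, and then $l$ is dominant. In Lemma \ref{key} we have $r_q\gtrsim\max(\eps,d)$ for $q\ge2$. Part (c) gives $\eps\max(\eps,d)^{p-1}\lesssim\ell_p^p$, and hence $\eps\lesssim e_p$. Part (a) gives $s\gtrsim\eps d^{2n-p-1}\ge\eps d^{2n-2}$.

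\textbf{Step 2.} For $\eta>0$ put $R_p=(s/\eta)^{1/(2n-p)}$, so that $\ell_p^p=\eta R_p^p$. Let $\kappa>0$ be a small constant. We claim that Lemma \ref{construct} with $\eps=\kappa e_p$ produces a confusable pair whenever
\begin{equation}\label{good}
p=n,\qquad\text{or}\qquad s<\eta\ \text{ and }\ R_p\ge d.
\end{equation}
Indeed, $E\le\kappa\ell_p^p$. If $p=n$, then $E\le\kappa s$ and $R\le\max(\kappa,d)\le c_0$. In the other case $R_p<1$ and $R\le\max(d,\kappa^{1/p}R_p)\le\min(c_0,R_p)$. Therefore $ER^{2(n-p)}\le\kappa\eta R_p^{2n-p}=\kappa s$. This proves the claim, so \eqref{good} implies $\mathcal E^\eta(d)\ge\kappa e_p$.

\textbf{Step 3.} We prove the lower bound in three cases.

If $s\ge\eta$, then $\ell_p^p\le s=\ell_n^n$ for all $p$. Since $\max(e_n,d)\le1$, this gives $e_p\le e_n$. We use Step 2 with $p=n$.

If $\eta d^{2n-1}<s<\eta$, choose $p$ with $e_p$ maximal. Then $e_p\ge e_1=\eta R_1>\eta d$. If $R_p$ were less than $d$, we would have $e_p\le\eta R_p^p/d^{p-1}<\eta d$. So $R_p\ge d$, and Step 2 applies.

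If $s\le\eta d^{2n-1}$, apply Lemma \ref{construct} with $p=1$ and $\eps=\kappa s/d^{2n-2}$. Then $R=d$ and $ER^{2n-2}=\kappa s$. The pair is confusable, so $\mathcal E^\eta(d)\ge\kappa s/d^{2n-2}$. \qed

\subsection{Proof of Theorem \ref{thm:supp}}

For the upper bound, take a confusable pair with $\dist(\mu,\hat\mu)\ge d_{\min}/2$ and reduce it. Let $d=\min_jg_j$ be the separation after reduction. Then $d\asymp d_{\min}$ and $\max_j\eps_j\gtrsim d$. In Steps 1--3 we show that $d\lesssim\max(\ell_*,\ell_2,\dots,\ell_n)$.

\textbf{Step 1.} Suppose that $\eps_j>g_j/4$ for some $j$. Among these indices choose $l$ with $\eps_l$ maximal. Then $l$ is dominant and $r_2\le4\eps_l$. If Lemma \ref{key} gave $p=1$, part (b) would imply $\eps_l\lesssim\eta\eps_l$, which is false for small $\eta_0$. Hence $p\ge2$, and (c) gives $d\le4\eps_l\lesssim\ell_p$.

\textbf{Step 2.} From now on, $\eps_j\le g_j/4$ for all $j$. Every index with $\eps_j>0$ is then dominant, and its numbers $r_2,\dots,r_n$ are the distances to the other sources. Also, for $i\ne j$, both $|\hat y_i-y_j|$ and $|\hat y_i-\hat y_j|$ are within a factor two of $|y_i-y_j|$.

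Choose $l$ with $\eps_l\gtrsim d$ and apply Lemma \ref{key}. If $p\ge2$, then (c) again gives $d\lesssim\ell_p$. So assume $p=1$. Then $\eta>0$ and
\begin{equation}\label{isolated}
D:=g_l\gtrsim d/\eta,\qquad s\gtrsim dW_l.
\end{equation}
Let $y_i,y_{i'}$ be two sources at distance $d$. For small $\eta_0$ we have $D\ge2d$, so $l\notin\{i,i'\}$. Put $L=|y_i-y_l|\ge D$.

Apply \eqref{test} to $f(x)=\prod_j(x-y_j)\prod_{j\ne i,l}(x-\hat y_j)$. Only $\hat y_l$ and $\hat y_i$ contribute, and
\[
|f(\hat y_l)|\asymp\eps_lW_l/L,\qquad|f(\hat y_i)|\asymp\eps_iW_i/L.
\]
Hence $dW_l\lesssim sL+\eps_iW_i$.

If $\eps_i>0$, apply Lemma \ref{key} again, now at the index $i$, where $r_2=d$. If it gives $p=1$, then $\eps_i\lesssim\eta d$ by (b). If it gives $p\ge2$, then by (a),
\[
s\gtrsim\frac{\eps_iW_i}{r_2\cdots r_p}\gtrsim\frac{\eps_iW_i}d.
\]
In every case $\eps_iW_i\lesssim\eta dW_i+sd$. Since $d\le L$, we conclude that
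\begin{equation}\label{alt}
dW_l\lesssim sL\qquad\text{or}\qquad W_l\lesssim\eta W_i.
\end{equation}

\textbf{Step 3.} In the first case of \eqref{alt}, we have
\[
s\gtrsim dD^{2n-3}\gtrsim d^{2n-2}\eta^{-(2n-3)}\ge d^{2n-2}\eta^{-(n-2)},
\]
so $d\lesssim\ell_2$.

In the second case, note that $|y_{i'}-y_l|\asymp L$. For each of the $n-3$ indices $j\notin\{i,i',l\}$,
\[
|y_i-y_j|\le L+|y_l-y_j|\le\frac{2L}D|y_l-y_j|.
\]
Together with \eqref{isolated}, this gives
\[
1\lesssim\eta\frac{W_i}{W_l}\lesssim\eta\,\frac{d^2L^2}{L^4}\Big(\frac LD\Big)^{2n-6}\lesssim\eta^3\Big(\frac LD\Big)^{2n-8}.
\]
For $n\le4$ and small $\eta_0$ this is impossible. For $n\ge5$ it yields $(L/D)^4\gtrsim\eta^{-6/(n-4)}$. By \eqref{isolated},
\[
s\gtrsim dD^{2n-6}L^4\gtrsim d^{2n-1}\eta^{-(2n-2)-\frac6{n-4}},
\]
that is, $d\lesssim\ell_*$. The upper bound is proved.

\textbf{Step 4.} We turn to the lower bound. If $s\ge\eta$, then $\ell_*\le\ell_1$ and $\ell_p\le s^{1/p}\le\ell_n$ for all $p$, so the maximum is $\ell_n$. Thus, whenever the maximum is one of $\ell_2,\dots,\ell_n$, it is attained at an index $p\geq2$ satisfying \eqref{good} with $d=0$. Lemma \ref{construct} then gives a confusable pair with $\dist(\mu,\hat\mu)\ge d_{\min}\ge\kappa\ell_p$. Hence $\mathcal D^\eta_{supp}\ge\kappa\ell_p$.

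\textbf{Step 5.} Suppose finally that the maximum is $\ell_*$, so that $n\ge5$ and $\eta>0$. For constants $K\ge1$ and $\kappa>0$, set
\[
d=\kappa\ell_*,\qquad D=Kd/\eta,\qquad L=D\,(D/d)^{\frac3{2n-8}}.
\]
Place unit sources at $y_j=jD$ for $j\le n-2$, and at $y_{n-1}=-L$ and $y_n=-L-d$. Then $d_{\min}=d$. With constants independent of $K$ and $\kappa$,
\[
g_j=D,\quad W_j\asymp D^{2n-6}L^4\quad(j\le n-2),\qquad\quad g_j=d,\quad W_j\asymp d^2L^{2n-4}\quad(j\ge n-1).
\]
By the choice of $L$, we have $g_jW_j\asymp D^{2n-5}L^4$ for every $j$.

Lemma \ref{secular} therefore moves $y_1$ by at least $c\eta D=cKd$ and at most $D/4$. Fix $K\ge1/c$. Then $\hat y_1$ is at distance at least $d$ from every source, so $\dist(\mu,\hat\mu)\ge d_{\min}$. The Fourier data differ by at most
\[
\tau\asymp\eta D^{2n-5}L^4\asymp d^{2n-1}\eta^{-(2n-2)-\frac6{n-4}}=\kappa^{2n-1}s.
\]

It remains to check the supports. The inequality $\ell_2\le\ell_*$ reads $s\eta^{n-2}\le\ell_*^{2n-2}$, and by \eqref{ellstar} this means $\ell_*\le\eta^{n+6/(n-4)}$. Hence $L\asymp\kappa\ell_*\eta^{-1-3/(2n-8)}\le\kappa$. For small $\kappa$, all points lie in $[-1,1]$ and the pair is confusable. Thus $\mathcal D^\eta_{supp}\ge\kappa\ell_*$. \qed

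\section{Proof of the result in Section \ref{sec:known}}\label{sec:proofknown}

We prove Theorem \ref{thm:known}. Again $\Omega=m_{\min}=1$, and constants may now depend on $a$. Let $A=\sum_ja_j$.

\textbf{Step 1.} We prove the upper bound. By Lemma \ref{reduce}, it suffices to consider two measures on $[-1,1]$ with intensities $a$ whose moments up to order $2n$ differ by at most $2s$. Let $F$ and $\hat F$ be their distribution functions, and suppose that $G=F-\hat F$ is not identically zero.

Let $G$ have $S$ sign changes. Choose $x_1<\dots<x_{S+1}$ at which its values are nonzero and alternate in sign, and put $u_i=\max(F(x_i),\hat F(x_i))$. The function that is larger at $x_i$ is the smaller one at $x_{i+1}$. Both functions are nondecreasing, so $0<u_1<\dots<u_{S+1}\le A$. The $u_i$ are alternately values of $F$ and of $\hat F$. Hence $u_1,\dots,u_S$ is an alternating chain, and $S+1\le N(a)$. Each ordering has $n-1$ partial sums in $(0,A)$, so $N(a)\le2n-1$.

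Let $\eps$ be the Hausdorff distance between the supports. One measure has an atom $x_0$ such that the other has no mass in $(x_0-\eps,x_0+\eps)$. On this interval $G$ is monotone and jumps by at least one at $x_0$. So $|G|\ge\frac12$ on one of its halves. Take a monic $Q$ of degree $S$, with roots in $[-1,1]$, such that $QG$ does not change sign. Lemma \ref{lem:int} and integration by parts give
\[
\eps^{S+1}\lesssim\int|QG|=\Big|\int QG\Big|\lesssim s.
\]
Therefore $\eps\lesssim s^{1/N(a)}$.

\textbf{Step 2.} For the lower bound, take a chain of length $S=N(a)-1$. Set $u_0=0$ and $u_{S+1}=A$. Let $h_i=u_i-u_{i-1}$ for $1\le i\le S+1$, and $h_0=h_{S+2}=0$. With the points $t_i$ of Lemma \ref{lem:step}, define
\[
\mu_0=\sum_{i\text{ odd}}(h_{i-1}+h_i)\delta_{t_i},\qquad\hat\mu_0=\sum_{i\text{ even}}(h_{i-1}+h_i)\delta_{t_i},
\]
where $1\le i\le S+2$. Both measures have mass $A$, and the difference of their distribution functions is the step function of that lemma. So their moments agree up to order $S$.

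Dilate them by $\rho=\kappa s^{1/N(a)}$. The Hausdorff distance between the supports is then $\asymp\rho$. The Fourier data differ by $O(\rho^{S+1})$, which is less than $s$ for small $\kappa$.

The proper partial sums of the masses of $\mu_0$ are $u_1,u_3,\dots$, and those of $\hat\mu_0$ are $u_2,u_4,\dots$. Each mass is therefore the sum of a block of entries in the corresponding ordering of $a$. Split each atom into these entries, placed at distinct points very close to it. This gives a confusable pair with intensities $a$, and proves $\mathcal E_a\gtrsim s^{1/N(a)}$.

\textbf{Step 3.} If all entries are equal, there are exactly $n-1$ partial sums in $(0,A)$, and $N(a)=n$. Otherwise order the entries increasingly, so that $a_1=\dots=a_q<a_{q+1}$, and call the partial sums $A_i$. Form a second ordering by moving $a_q$ to the end. Its partial sums are $A_i$ for $i<q$, and $A_i'=A_{i+1}-a_q$ for $q\le i<n$. For the latter indices $A_i<A_i'<A_{i+1}$. After exchanging the two orderings if necessary,
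\[
A_1,\dots,A_{q-1},\ A_q,A_q',\ \dots,\ A_{n-1},A_{n-1}'
\]
is an alternating chain of length $2n-q-1$. Hence $N(a)\ge2n-q>n$. \qed

\appendix
\section{Auxiliary lemmas}\label{app}

\begin{lem}\label{lem:int}
Let $I$ be an interval of length $\eps$ with an endpoint at $0$, and let $\xi_1,\dots,\xi_m$ be real. Then
\[
\int_I\prod_{i=1}^m|x-\xi_i|\,dx\ge c_m\,\eps\prod_{i=1}^m\max(\eps,|\xi_i|),
\]
where $c_m>0$ depends only on $m$.
\end{lem}

\begin{proof}
We may assume $m\ge1$. Outside a subset of $I$ of measure at most $\eps/2$, we have $|x-\xi_i|\ge\eps/(4m)$ for all $i$. If $|\xi_i|\ge2\eps$, then also $|x-\xi_i|\ge|\xi_i|/2$ on $I$. So outside that subset, each factor is at least $\max(\eps,|\xi_i|)/(8m)$.
\end{proof}

The next proof uses the continuation method familiar from the theory of quadrature formulas.

\begin{lem}\label{lem:step}
Let $S\ge1$ and $h_1,\dots,h_{S+1}>0$. There are points $0=t_1<\dots<t_{S+2}=1$ such that the function $G$ equal to $(-1)^{i-1}h_i$ on $(t_i,t_{i+1})$ is orthogonal in $L^2(0,1)$ to all polynomials of degree less than $S$.
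\end{lem}

\begin{proof}
A nonzero step function orthogonal to these polynomials has at least $S$ sign changes. Otherwise one of the polynomials would follow its sign. Let $U$ be the set of $h\in(0,\infty)^{S+1}$ for which the lemma holds. We show that $U$ is nonempty, open and relatively closed.

For fixed $t_i$, orthogonality imposes $S$ linear conditions on $S+1$ values. A nonzero solution must alternate in sign, so $U$ is nonempty.

For $2\le i\le S+1$, the derivative of $\int x^mG$ with respect to $t_i$ is $(-1)^i(h_{i-1}+h_i)t_i^m$. For $0\le m<S$, these derivatives form a Vandermonde matrix with rescaled columns, which is invertible. So $U$ is open by the implicit function theorem.

Finally, let a sequence in $U$ converge in $(0,\infty)^{S+1}$, and pass to a subsequence along which the $t_i$ converge. The limiting step function is nonzero and satisfies the orthogonality conditions. It therefore has $S$ sign changes, so no interval has collapsed and the limit lies in $U$. Since $(0,\infty)^{S+1}$ is connected, it equals $U$.
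\end{proof}

\end{document}
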